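# Lower Bounds for Nonlinear Arithmetic with Regular Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dave, Dohmen, Krishna, and Trivedi extended regular model checking to nondeterministic streaming string transducers over infinite strings (ω-NSSTs). They observed that such a machine can square the numbers with binary expansion $1^n0^\omega$, and proposed these machines as models of real functions. We determine how far this example extends for standard binary expansions. Let $F:[0,1]\to[0,1]$ be any non-affine function with a Hölder continuous derivative. We prove that an ω-NSST approximating $F$ everywhere within $2^{-n}$ has $2^{\Omega(n/\log n)}$ states and variables in total, even if it may copy its variables. A lookup table with $O(2^n)$ states suffices, so the exponent is optimal up to a logarithmic factor. We also prove that an ω-regular language is the domain of a copyless ω-NSST that squares exactly if, and only if, it is a finite union of languages $(0^k)^*uv^*wz^\omega$. This condition is decidable.

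## 1 Introduction

Regular model checking [6] represents the configurations of a system by strings and its dynamics by a transducer. When infinite strings are read as binary expansions, the method applies to systems with real variables. Its reach then depends on which real functions the transducers can express, and at what size.

Dave, Dohmen, Krishna, and Trivedi [10] enlarged the admissible dynamics from rational relations to the MSO-definable, or *regular*, relations. Their machines, the ω-NSSTs, build on [1, 2] and assemble the output in string variables. Figure 5 of [10] shows a machine that squares the numbers with expansion $1^n0^\omega$, which no one-way transducer without variables can do. That paper closes by proposing the study of real functions in this model, with a view to verifying dynamical systems. There are two natural ways to improve the example: tolerate a small error in order to cover the whole interval, or remain exact on a larger domain. We establish limits for both.

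**Finite Automata and Real Functions.** Muller [17], Konečný [15], and Anashin [3] showed, for several one-way models, that sufficiently smooth finite-state functions are affine. Following Chaudhuri, Sankaranarayanan, and Vardi [9], Block Gorman et al. [4] proved this for all differentiable functions whose graph is recognized by a Büchi automaton in a single base. Franklin et al. [13] relate the automaton and transducer models.

These results concern exact computation on an interval by machines without string variables. For approximation, the closest precedent is Bryant's exponential lower bound on ordered binary decision diagrams for one bit of a product [7].

**The Role of String Variables.** Bryant's method isolates an output digit that requires much communication between two parts of the input. For streaming transducers, finding such a digit is not enough.

*Example 1.* On an input beginning with $a_1\cdots a_nb_1\cdots b_n$, store the string $0$ in variable $x_i$ if $a_i=1$. Append $x_i$ to the output if $b_i=1$, and finally write $(01)^\omega$. This copyless machine has $O(n)$ states and variables. Its $(n+1)$st output digit is $n+\sum_i a_ib_i \bmod 2$. A single digit therefore computes the inner product, which needs linear communication even with unbounded error [12].

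The machine in Example 1 gains its power by shifting its output. We rule this out by constructing inputs for which the *preceding digits* of every correct output reveal where a hard digit lies. The location can be recognized from counts of scattered subwords of length $O(\log n)$, and such counts have low rank for every small transducer.

**Contributions and Outline.** Section 2 fixes the model and the tools. In Section 3 we prove the lower bound for approximating non-affine functions with Hölder continuous derivative. We know of no earlier superpolynomial bound for this problem when the number of variables is unrestricted. We also show that two polynomial-size machines in sequence can approximate squaring. Hence the compositions used for bounded model checking in [10] can require superpolynomial size. In Section 4 we characterize the domains on which copyless machines square exactly. Apart from leading zeros and finite unions, the single loop in $1^n0^\omega$ is all that is possible.

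## 2 Streaming Transducers for Real Numbers

For a finite or infinite binary string $z=z_1z_2\cdots$, put $[z]=\sum_i z_i2^{-i}$. We write $z_{<j}$ for $z_1\cdots z_{j-1}$ and $\varepsilon$ for the empty string. Logarithms are to base 2.

### 2.1 Nondeterministic Streaming String Transducers

**Definition 1 ([10]).** An ω-NSST $T$ with output alphabet $B$ is a Büchi automaton with state set $S$, together with a finite set $X$ of variables and an output variable $f\in X$. Each transition carries an update $X\to(X\cup B)^*$ in which the image of $f$ begins with $f$. The machine is *copyless* if, in each update, every variable occurs at most once among all the images.

Variables are initially empty and are updated in parallel. The output of an accepting run is the limit of the contents of $f$. As in [10], it is required to be infinite. The relation $[\![T]\!]$ consists of the input-output pairs of accepting runs. Copyless machines define the regular relations, which are closed under finite union and composition [10].

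**Definition 2.** A machine $T$ over binary alphabets *approximates* $F:[0,1]\to[0,1]$ *within* $\eta$ if every number in $[0,1]$ has an expansion in the domain of $T$, and $|[y]-F([w])|\le\eta$ for all $(w,y)\in[\![T]\!]$. It *squares exactly* if $[y]=[w]^2$ for all $(w,y)\in[\![T]\!]$, whatever its domain.

### 2.2 Subword Statistics and Sign Rank

Let $\binom zg$ be the number of occurrences of $g$ as a scattered subword of $z$, with $\binom z\varepsilon=1$. A *statistic of degree at most $r$* is a function on finite binary strings of the form
$$\varphi(z)=\sum_{|g|\le r}c(g)\binom zg,\qquad c(g)\in\mathbb R .$$
We use three standard properties of subword counts [16, Chapter 6].

- **(S1)** Splitting each occurrence in two gives $\binom{yz}{g}=\sum_{g=g'g''}\binom y{g'}\binom z{g''}$.
- **(S2)** The product of statistics of degrees at most $r$ and $r'$ has degree at most $r+r'$. To see this, group pairs of occurrences by the union of their positions.
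- **(S3)** If $\varphi$ has degree at most $r$ and $\mathrm{wt}:\{0,1\}\to\mathbb R$, then $z\mapsto\sum_{j=1}^{|z|}\varphi(z_{<j})\,\mathrm{wt}(z_j)$ has degree at most $r+1$. Indeed, this operation sends $\binom zg$ to $\mathrm{wt}(0)\binom z{g0}+\mathrm{wt}(1)\binom z{g1}$.

A statistic *fires* on an infinite string $y$ at position $j\ge1$ if it is nonzero on the prefix of length $j$ and zero on all shorter prefixes. The sign of that value is its *firing sign*.

The *sign rank* of a matrix with entries $\pm1$ is the least rank of a real matrix whose entries have those signs. We write $\|H\|$ for the spectral norm of $H$.

**Proposition 1 (Forster [12]).** *A matrix $H\in\{-1,1\}^{U\times V}$ has sign rank at least $\sqrt{|U||V|}/\|H\|$.*

## 3 The Size of Approximating Transducers

**Theorem 1.** *Let $F:[0,1]\to[0,1]$ be non-affine with a Hölder continuous derivative. There is $c>0$ such that, for all large $n$, every ω-NSST, copyless or not, that approximates $F$ within $2^{-n}$ satisfies*
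$$|S|\cdot(2|X|+6)^{80\lceil\log n\rceil}\ \ge\ 2^{cn}.$$
*In particular, $|S|+|X|\ge2^{\Omega(n/\log n)}$. If $\log|X|=o(n/\log n)$, then $|S|\ge2^{\Omega(n)}$.*

The theorem covers every non-affine $C^2$ self-map of $[0,1]$, and it places no bound on the length of updates. For comparison, $F$ is Lipschitz, so a machine can remember $n+O(1)$ input digits and then write a tabulated value. This takes $O(2^n)$ states and no variable other than $f$.

The proof has two stages. Lemma 1 shows that the firing signs of low-degree statistics form a matrix of small sign rank. Lemmas 2–4 construct inputs on which correct outputs force a matrix of large sign rank.

**Lemma 1.** *Let $q$ be a state of an ω-NSST with binary output. Fix a finite family of paths from initial states to $q$, indexed by $\alpha\in U$, and a finite family of accepting infinite paths from $q$, indexed by $\beta\in V$. Let $y(\alpha,\beta)$ be the output of their concatenation. Suppose that each $\varphi_\alpha$ has degree at most $r$ and fires on $y(\alpha,\beta)$ for every $\beta$. Then the matrix of firing signs has sign rank at most $(2|X|+6)^{r+1}$.*

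*Proof.* Let $\nu_\alpha$ be the valuation of the variables after path $\alpha$, extended to a morphism on $(X\cup\{0,1\})^*$ that fixes the digits. Choose $\ell\ge1$ bounding all lengths $|\nu_\alpha(x)|$ for $x\in X$.

Fix $\beta$. Follow its path until, for every $\alpha$, the firing position has been written to $f$. Composing the updates so far expresses the contents of $f$ as a string $\tau\in(X\cup\{0,1\})^*$, independent of $\alpha$. Thus $\nu_\alpha(\tau)$ is a prefix of $y(\alpha,\beta)$ containing the firing position.

We select the first nonzero value by geometric weights, as is usual for decision lists (see, e.g., [8]). For $\rho>0$, put
$$R(\alpha,\beta)=\sum_{i=1}^{|\tau|}\ \sum_{z}\rho^{\,i\ell+|z|}\;\varphi_\alpha\big(\nu_\alpha(\tau_{<i})\,z\big),$$
where $z$ ranges over the nonempty prefixes of $\nu_\alpha(\tau_i)$. Every nonempty prefix of $\nu_\alpha(\tau)$ contributes once, and longer prefixes have larger exponents. Since $U$ and $V$ are finite, a single sufficiently small $\rho$ gives every entry of $R$ the firing sign.

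It remains to bound the rank of $R$. By (S1), there are functions $\varphi_{\alpha,g}$ with $\varphi_\alpha(yz)=\sum_{|g|\le r}\binom yg\varphi_{\alpha,g}(z)$. For $\xi\in X\cup\{0,1\}$, let $G_{g,\xi}(\alpha)$ be the sum of $\rho^{|z|}\varphi_{\alpha,g}(z)$ over the nonempty prefixes $z$ of $\nu_\alpha(\xi)$. Then
$$R(\alpha,\beta)=\sum_i\rho^{i\ell}\sum_{|g|\le r}\binom{\nu_\alpha(\tau_{<i})}{g}\,G_{g,\tau_i}(\alpha).$$
Classifying occurrences of $g$ by the symbols of $\tau_{<i}$ that they use gives
$$\binom{\nu_\alpha(\tau_{<i})}{g}=\sum\binom{\tau_{<i}}{\xi_1\cdots\xi_j}\prod_{l=1}^{j}\binom{\nu_\alpha(\xi_l)}{g_l}.$$
This sum ranges over all factorizations $g=g_1\cdots g_j$ into nonempty strings and all $\xi_1,\dots,\xi_j\in X\cup\{0,1\}$. Every column of $R$ is therefore a linear combination of the functions
$$\alpha\mapsto G_{g_1\cdots g_j,\,\xi}(\alpha)\prod_{l=1}^{j}\binom{\nu_\alpha(\xi_l)}{g_l},\qquad |g_1\cdots g_j|\le r,$$
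none of which depends on $\beta$.

Each letter of $g_1\cdots g_j$ has two possible values. It either continues a factor or starts a new one with one of $|X|+2$ symbols. The number of these functions is thus at most
$$(|X|+2)\sum_{t\le r}(2|X|+6)^t\le(2|X|+6)^{r+1}.\qquad\square$$

The outputs we construct begin with a long string over which we have little control. The next lemma detects that this string has ended, provided a suitable short marker follows it.

**Lemma 2.** *Let $r\ge1$, and let $y$ be a binary string with $|y|<2^r$. There are a string $z$ with $|z|\le r$ and a statistic $\theta$ of degree at most $2r+1$ that is zero on all prefixes of $y$ and positive on all proper extensions of $yz$.*

*Proof.* There are $2^{r+1}-1>|y|+1$ strings of length at most $r$. So some nonzero coefficient vector $c$ defines a statistic $\psi$ of degree at most $r$ that vanishes on all prefixes of $y$. By (S1),
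$$\psi(yz)=\sum_{|g|\le r}c'(g)\binom zg,\qquad c'(g)=\sum_{g'}\binom y{g'}c(g'g),$$
where $c$ is zero on strings longer than $r$.

For a longest $g$ with $c(g)\ne0$ we have $c'(g)=c(g)$, so $c'\ne0$. Let $z$ be a shortest string with $c'(z)\neq0$. Then $\psi(yz)=c'(z)\ne0$. By (S2) and (S3), the statistic $\theta(t)=\sum_{j=1}^{|t|}\psi(t_{<j})^2$ is as required. $\square$

We now turn to $F$. Its derivative is continuous and is nonconstant on some compact interval $I\subset(0,1)$. Exchanging the two output digits replaces $F$ by $1-F$ without changing the size of a machine. We may therefore assume that
$$[\sigma_0,\sigma_0+2\eta]\subseteq F'(I),\qquad \sigma_0=p2^{-e},$$
for fixed integers $p\ge1$ and $e\ge0$ and a fixed $\eta>0$. The next lemma finds a point where the slope of $F$ and a window of its digits are both prescribed.

**Lemma 3.** *There is an integer $C>4$ such that the following holds for all large $k$, with $\delta=2^{-k}$ and $K=Ck$. Let $\sigma\in[\sigma_0,\sigma_0+\eta]$ be a multiple of $\delta$, and let $\mu\in\mathbb R$. Then there are an integer $Y$ and a multiple $a$ of $2^{-K}$ such that $[a,a+2^{e-K}]\subset(0,1)$ and*
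$$\big|2^KF(a+t)-Y-\mu-2^K\sigma t\big|\le\delta/4\qquad\text{for all }0\le t\le2^{e-K}.$$

*Proof.* Let $\kappa>0$ be a Hölder exponent of $F'$, and choose $C$ with $(C-4)\kappa\ge4$. Pick $x_0\in I$ with $F'(x_0)=\sigma+2\delta^3$. For large $k$, the interval $J=[x_0,x_0+\delta^{C-4}]$ lies in $(0,1)$, and $\delta^3\le F'-\sigma\le3\delta^3$ on $J$.

Let $a_0$ be the least multiple of $2^{-K}$ with $a_0\ge x_0$. Put $a_j=a_0+j2^{-K}/\delta$ for $0\le j\le\delta^{-2}$. All intervals $[a_j,a_j+2^{e-K}]$ lie in $J$, since $\delta^C(1+\delta^{-3}+2^e)\le\delta^{C-4}$.

By the mean value theorem, $2^KF(a_{j+1})-2^KF(a_j)$ is the integer $\sigma/\delta$ plus a number in $[\delta^2,3\delta^2]$. Modulo 1, the values $2^KF(a_j)$ thus make a full turn in steps of at most $3\delta^2$. Hence $|2^KF(a)-Y-\mu|\le3\delta^2$ for some $a=a_j$ and some integer $Y$. Another use of the mean value theorem bounds the expression in the lemma by $3\delta^2+3\cdot2^e\delta^3\le\delta/4$. $\square$

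Given a large $n$, put $\lambda=\lceil\log n\rceil$ and $W=24\lambda$. Let $h$ be the largest integer with $(C+2)(2h+1)W\le n$, and set
$$k=(2h+1)W,\qquad K=Ck,\qquad\delta=2^{-k}.$$
Then $h\lambda=\Theta(n)$. We may assume that $1\le h<2^\lambda$, $p\le2^\lambda$, and $e\le W$. For $\alpha,\beta\in\{1,\dots,2^\lambda\}^h$, define
$$\langle\alpha,\beta\rangle=\sum_{i=1}^h\alpha_i\beta_{h+1-i},\qquad 
H(\alpha,\beta)=\begin{cases}+1&\text{if }(-\langle\alpha,\beta\rangle\bmod2^\lambda)<2^{\lambda-1},\\-1&\text{otherwise.}\end{cases}$$

Embedding an inner product in a product of padded numbers is a familiar reduction (see, e.g., [14]). Here we must also make its position recognizable from the earlier digits.

**Lemma 4.** *For all large $n$, there are finite strings $u_\alpha$, infinite strings $v_\beta$, and statistics $\varphi_\alpha$ of degree at most $37\lambda+2$ such that the following hold for all $\alpha,\beta$.*

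1. *The string $u_\alpha v_\beta$ is the only binary expansion of its value.*
2. *If $y$ is an infinite binary string with $|[y]-F([u_\alpha v_\beta])|\le2^{-n}$, then $\varphi_\alpha$ fires on $y$ with sign $H(\alpha,\beta)$.*

*Proof.* Put $Z=2^{-W}$ and $Q=2^{12\lambda}-1$. Let $D(z)$ be the number of ones in $z$ minus the number of zeros. This is a statistic of degree 1.

*Balanced blocks.* For $1\le d\le2^{4\lambda}$, let $B(d)$ be the $W$-digit binary representation of $Qd$. The elementary identity
$$Qd=(d-1)2^{12\lambda}+\big(Q-(d-1)\big)$$
shows that $B(d)=b\bar b$, where $b$ is the $12\lambda$-digit representation of $d-1$ and $\bar b$ is its bitwise complement. Thus $D(B(d))=0$.

The string $b$ begins with $8\lambda$ zeros. On any prefix of $B(d)$, the value of $D$ equals its value on a prefix or a suffix of $b$. Consequently,
$$-12\lambda\le D(z)\le4\lambda\qquad\text{for every prefix }z\text{ of }B(d).\tag{1}$$

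*Choices depending on $\alpha$.* Set $\alpha_0=p$ and
$$\sigma=2^{-e}\sum_{i=0}^h\alpha_iZ^i,\qquad \mu=[0^{(h+1)W}1^{4\lambda+1}]+\delta/2 .$$
For large $n$, the slope $\sigma$ is a multiple of $\delta$ in $[\sigma_0,\sigma_0+\eta]$. Take $a$ and $Y$ from Lemma 3. Since $\delta/2\le\mu\le1-\delta/2$, the case $t=0$ gives $0\le Y<2^K$. Let $y_\alpha$ be the $K$-digit representation of $Y$.

The string $y_\alpha0^{10\lambda}$ has length less than $n\le2^\lambda$. Apply Lemma 2 to it with $r=\lambda$, obtaining a marker $z_\alpha$ and a statistic $\theta_\alpha$. The $2\lambda$-digit strings beginning with $z_\alpha$ represent at least $2^\lambda\ge p$ consecutive integers. One of these has the form $p\beta_0-1$ with $1\le\beta_0\le2^{2\lambda}$. Fix this $\beta_0$, which depends only on $\alpha$. Then
$$B(p\beta_0)\text{ begins with }0^{10\lambda}z_\alpha.\tag{2}$$

*The inputs.* Given $\beta$, put
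$$t=2^{e-K}Q\sum_{i=0}^h\beta_iZ^{i+1},\qquad\zeta=4^{-n}/3,\qquad x=a+t+\zeta .$$
With $P=K+W-e$, we can write
$$x=\big(a+2^{-P}Q\beta_0\big)+2^{-P}\Big(Q\sum_{i=1}^h\beta_iZ^i+2^P\zeta\Big).$$
The first bracket is a multiple of $2^{-P}$ and depends only on $\alpha$. The second depends only on $\beta$. It lies in $(0,1)$, because $Q\beta_i<2^W$ and $2^P\zeta<Z^h$. Since also $Q\beta_0<2^W$, we have $t+\zeta\le2^{e-K}$, so $x\in(0,1)$.

The number $x$ is not dyadic. Its unique expansion therefore has the form $u_\alpha v_\beta$ with $|u_\alpha|=P$, which proves part 1.

*The outputs.* For $0\le i\le2h$, put $d_i=\sum_{j+l=i}\alpha_j\beta_l$, where $0\le j,l\le h$. Then
$$1\le d_i\le(h+1)2^{3\lambda}\le2^{4\lambda},\qquad d_0=p\beta_0,\qquad d_{h+1}=\langle\alpha,\beta\rangle,$$
and
$$2^K\sigma t=\sum_{i=0}^{2h}Qd_iZ^{i+1}=[B(d_0)\cdots B(d_{2h})].$$
Adding $\mu-\delta/2$ changes the first $4\lambda+1$ digits of $B(d_{h+1})$ from zeros to ones and changes nothing else. Call the modified block $B'$, and call the whole modified $k$-digit string $\Gamma$.

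Let $y$ satisfy the hypothesis of part 2. Applying Lemma 3 at $t+\zeta$, and using $n\ge K+2k$, gives
$$\big|2^K[y]-Y-[\Gamma]-\delta/2\big|\ \le\ \delta/4+2^K\sigma\zeta+2^{K-n}\ \le\ \delta/4+2\delta^2\ <\ \delta/2 .$$
So $2^K[y]$ lies strictly between $Y+[\Gamma]$ and $Y+[\Gamma]+\delta$. It follows that $y$ begins with $y_\alpha\Gamma$, and in particular with
$$y_\alpha\,B(d_0)\cdots B(d_h)\,B'.$$

*The statistic.* Define
$$\chi(z)=\theta_\alpha(z)\prod_{j=-12\lambda}^{4\lambda}\big(D(z)-D(y_\alpha)-j\big).$$
By (S2), its degree is at most $18\lambda+2$.

On prefixes of $y_\alpha$, the factor $\theta_\alpha$ vanishes. From there through digit $4\lambda$ of $B'$, the product vanishes. This follows from (1), since each complete block has $D=0$ and $B'$ begins with ones. At the next digit, $D(z)-D(y_\alpha)=4\lambda+1$, so the product is positive. By (2), so is $\theta_\alpha$. Hence $\chi$ fires with positive sign at digit $4\lambda+1$ of $B'$.

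Applying (S3) with $\mathrm{wt}\equiv1$ delays firing by one position and preserves the sign. Do this $19\lambda-1$ times, and then apply (S3) once with $\mathrm{wt}(0)=1$ and $\mathrm{wt}(1)=-1$. The resulting statistic $\varphi_\alpha$ depends only on $\alpha$ and has degree at most $37\lambda+2$. It fires at digit $23\lambda+1$ of $B'$, with positive sign exactly when that digit is $0$.

This digit is the first of the last $\lambda$ digits of $B'$. Those digits represent $Qd_{h+1}\equiv-\langle\alpha,\beta\rangle\pmod{2^\lambda}$, so the firing sign is $H(\alpha,\beta)$. $\square$

*Proof of Theorem 1.* The matrix $H$ has $M=2^{\lambda h}$ rows and columns. Its entries are a $\pm1$-valued function of $\langle\alpha,\beta\rangle$ modulo $2^\lambda$, and this function changes sign under a shift by $2^{\lambda-1}$. Its Fourier expansion therefore uses only odd frequencies $j$, with coefficients of modulus at most 1. For odd $j$, the matrix with entries $\exp(2\pi\mathrm i\,j\langle\alpha,\beta\rangle/2^\lambda)$ has orthogonal rows of length $\sqrt M$. Hence $\|H\|\le2^\lambda\sqrt M$, and the same bound holds for every submatrix.

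Let $T$ approximate $F$ within $2^{-n}$. By Lemma 4(1), we can choose an accepting run on each $u_\alpha v_\beta$. At least $M^2/|S|$ of these runs are in the same state $q$ after $u_\alpha$. Let $U$ and $V$ be the sets of indices $\alpha$ and $\beta$ occurring among them. Then $|U||V|\ge M^2/|S|$.

Fix a path to $q$ on $u_\alpha$ for each $\alpha\in U$, and an accepting path from $q$ on $v_\beta$ for each $\beta\in V$. Every concatenation is an accepting run, so Lemma 4(2) applies to its output. Lemma 1 and Proposition 1, applied to the submatrix of $H$ on $U\times V$, give
$$(2|X|+6)^{40\lambda}\ \ge\ \frac{M/\sqrt{|S|}}{2^\lambda\sqrt M}.$$
Squaring yields $|S|(2|X|+6)^{80\lambda}\ge2^{\lambda(h-2)}=2^{\Omega(n)}$. $\square$

The theorem concerns a single machine. Two machines in sequence can be much smaller, so it also bounds the cost of composition.

**Corollary 1.** *For every $n$, there are a deterministic copyless machine $T_1$ with $O(n)$ states and $O(n^2)$ variables, and a copyless ω-NSST $T_2$ with $O(n)$ states and one variable, such that $T_2\circ T_1$ approximates $x^2$ within $2^{-n}$. Every ω-NSST realizing this composition has $|S|+|X|\ge2^{\Omega(n/\log n)}$.*

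*Proof.* Put $N=n+1$. For an input $w$, let $\tilde x=[w_1\cdots w_N]$. Then $|[w]^2-\tilde x^2|\le2^{-n}$.

The machine $T_1$ has variables $c_1,\dots,c_{2N}$ and $g_{ij}$ for $1\le i<j\le N$. On reading $w_j=1$ with $j\le N$, it does three things:

- it appends $1$ to $c_{2j}$;
- it moves the contents of $g_{ij}$ to the end of $c_{i+j}$, for all $i<j$;
- it sets $g_{jl}:=11$, for all $l>j$.

It then writes $\#c_1\#c_2\cdots\#c_{2N}\#^\omega$. Taking $c_i=\varepsilon$ for $i>2N$, we have $\tilde x^2=\sum_i|c_i|2^{-i}$ and $|c_i|\le N$.

The state of $T_2$ is an integer $r\in[0,2N+1]$, initially $0$, and all states accept. On $\#$, it guesses and writes a digit $b$ and sets $r:=2r+b$. On $1$, it sets $r:=r-1$. If its output is $y$, then its state after reading $c_j$ is
$$2^j\sum_{i\le j}(y_i-|c_i|)2^{-i}.$$
This quantity is bounded along every infinite run, which forces $[y]=\tilde x^2$.

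Conversely, let $y$ be the terminating expansion of $\tilde x^2$. The displayed integer then equals $\sum_{i>j}(|c_i|-y_i)2^{j-i}$, which lies in $(-1,N]$. All intermediate states lie in $[0,2N+1]$, so a run exists. The last claim follows from Theorem 1. $\square$

## 4 The Domains of Exact Squaring

We now keep the output exact and ask how large the domain can be. An infinite string $w$ is a *limit point* of a language $L$ if every prefix of $w$ extends to a member of $L$ other than $w$.

**Theorem 2.** *For an ω-regular language $L\subseteq\{0,1\}^\omega$, the following are equivalent.*

1. *Some copyless ω-NSST with domain $L$ squares exactly.*
2. *$L$ is a finite union of languages $(0^k)^*uv^*wz^\omega$, where $k\ge0$, the strings $u,v,w,z$ are finite, and $z\ne\varepsilon$.*
3. *The set of limit points of $L$ has no limit point other than $0^\omega$.*

*These conditions are decidable from a Büchi automaton for $L$.*

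In particular, every such domain is countable. The proof passes through a condition on pairs of loops. For a state $q$ of a Büchi automaton, let $L_q$ be the language accepted from $q$. Call the automaton *thin* if, for every path
$$q_0\xrightarrow{\,u\,}p\xrightarrow{\,v\,}p\xrightarrow{\,w\,}q\xrightarrow{\,s\,}q$$
with $q_0$ initial and $v,s\ne\varepsilon$, and for every $t\in L_q$, we have
$$uv^\omega=0^\omega\quad\text{or}\quad ws^\omega=v^\omega\quad\text{or}\quad t=s^\omega.\tag{3}$$

The first lemma uses the standard pumping of idempotent loops (see, e.g., [11]), which we spell out.

**Lemma 5.** *The underlying automaton of a copyless ω-NSST that squares exactly is thin.*

*Proof.* Fix a path as above and an accepting path from $q$ on $t$. The *flow* of a copyless update $\sigma$ is the partial map sending a variable $x$ to the variable whose image contains $x$. Some power of any flow is idempotent. Replacing the two loops by powers does not affect (3), so assume that their composed updates have idempotent flows.

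Let $\sigma$ be one of these two updates. If $x$ does not occur in $\sigma(x)$, then by idempotence $\sigma(x)$ contains no variable. Otherwise $\sigma(x)=lxr$, and all variables in $l$ and $r$ are of the first kind. In this case $\sigma(l)$ and $\sigma(r)$ are constant strings, and
$$\sigma^n(x)=\sigma(l)^{n-1}\sigma(x)\sigma(r)^{n-1}\qquad(n\ge1).$$
The path on $t$ places each variable in the output at most once. So for $n,m\ge1$, the output of the pumped run on $uv^nws^mt$ has the form
$$\gamma_0\,b_1^{e_1}\gamma_1\cdots b_j^{e_j}\gamma_j .$$
Here all strings are fixed, the $b_i$ are nonempty, only $\gamma_j$ is infinite, and each $e_i$ is either $n-1$ or $m-1$.

For nonempty $b$ we have the identity
$$[b^ey]=[b^\omega]+2^{-e|b|}\big([y]-[b^\omega]\big).\tag{4}$$
Let $k_i$ and $l_i$ be the total lengths of those $b_1,\dots,b_i$ with exponents $n-1$ and $m-1$, respectively. By (4), the value of the output is a linear combination of the functions $2^{-k_in-l_im}$ for $0\le i\le j$. The pairs $(k_i,l_i)$ form a chain in the componentwise order.

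Again by (4), the value of the input is $a_0+a_12^{-|v|n}+a_22^{-|v|n-|s|m}$, where
$$a_0=[uv^\omega],\qquad a_1=2^{-|u|}\big([ws^\omega]-[v^\omega]\big),\qquad a_2=2^{-|uw|}\big([t]-[s^\omega]\big).$$
Its square has coefficient $2a_0a_2$ at the pair $(|v|,|s|)$ and coefficient $a_1^2$ at the pair $(2|v|,0)$. These pairs are incomparable. Distinct functions $2^{-kn-lm}$ are linearly independent on $n,m\ge1$, so $a_0a_1a_2=0$. A purely periodic string is the only expansion of its value, and (3) follows. $\square$

**Lemma 6.** *The language of a thin Büchi automaton has the form in Theorem 2(2).*

*Proof.* Every string other than $0^\omega$ begins with some $0^i1$. The set of $i$ for which $0^i1$ leads to a given state is ultimately periodic. It therefore suffices to show that $L_p$ is a finite union of languages $uv^*wz^\omega$ whenever $p$ is reachable by a string containing $1$. Every infinite path reaches a state on a cycle within $|S|$ steps, so we may assume that $p$ itself has a loop, labelled $v$.

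Call a state $q$ *determined* if $L_q$ has exactly one member $t_q$. This member is ultimately periodic, because $L_q$ is ω-regular. Consider an accepting path from $p$. If a prefix $w$ of its label leads to an undetermined state on a cycle, then (3) shows that $w$ is a prefix of $v^\omega$.

If the path never meets a determined state, its label is therefore $v^\omega$. Otherwise, let $q$ be the first determined state on it. States outside cycles are visited at most once. So the label is $ww't_q$, where $w$ is a prefix of $v^\omega$ and $|w'|\le|S|$.

Thus $L_p$ is contained in a finite union of languages $v^*w''z^\omega$. For each of them, the set of $n$ with $v^nw''z^\omega\in L_p$ is ultimately periodic. Splitting these sets into singletons and arithmetic progressions gives the required form. $\square$

*Proof of Theorem 2.* Lemmas 5 and 6 show that condition 1 implies condition 2.

For the converse, it suffices to treat one language $(0^k)^*uv^*wz^\omega$. By (4), there are rational numbers $a_0,a_1$ with
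$$[0^{ki}uv^nwz^\omega]=2^{-ki}(a_0+a_1\xi),\qquad \xi=2^{-n|v|}.$$
If $v$ is empty, take $a_1=0$. A copyless machine can guess this factorization of its input and write
$$\#^{2ki}\,(0,0)^{n|v|}\,(1,0)^{n|v|}\,(1,1)^\omega .$$
After the symbols $\#$, the two tracks are expansions of $\xi$ and $\xi^2$.

Every linear equation with rational coefficients is recognized by a Büchi automaton reading binary expansions in parallel [5]. A second machine can therefore replace each $\#$ by $0$, and then guess and verify an expansion of $a_0^2+2a_0a_1\xi+a_1^2\xi^2$. The composition is a regular relation that squares exactly on the given language.

Condition 2 implies condition 3. Taking limit points commutes with finite unions. The limit points of $(0^k)^*uv^*wz^\omega$ lie in $(0^k)^*uv^\omega\cup\{0^\omega\}$, or in $\{0^\omega\}$ if $v$ is empty. Neither set has a limit point other than $0^\omega$.

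Finally, suppose that an automaton for $L$ violates (3). As $t\ne s^\omega$, every $uv^nws^\omega$ is a limit point of $L$. As $ws^\omega\ne v^\omega$, these strings differ from their limit $uv^\omega$, which is not $0^\omega$. So condition 3 makes every automaton for $L$ thin, and Lemma 6 gives condition 2.

Condition 3 can be written as an MSO sentence over $(\mathbb N,<)$, so it is decidable by Büchi's theorem. $\square$

## 5 Conclusion

String variables give limited help with nonlinear arithmetic on binary expansions. With copyless updates, exact squaring is confined to finitely many one-loop families and their shifts by leading zeros. Even with copying, approximating a non-affine map with Hölder continuous derivative within $2^{-n}$ requires $2^{\Omega(n/\log n)}$ states and variables in total. By Corollary 1, a model checker can save a superpolynomial factor in representation size by keeping a sequence of transducers uncomposed.

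We do not know whether the factor $\log n$ in the exponent can be removed when the number of variables is unrestricted. Our lower bound also uses the fact that a number strictly inside a dyadic interval has determined leading digits. It therefore leaves open the cost of approximation in redundant systems such as signed binary.
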